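# Decentralized Control with a Single Goal: The Value of Communication and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the simplest goal-oriented decentralized process, agents move independently, pay for their own actions, and receive a joint reward $J$ if all of them are at a known goal when time runs out. Since there is no destination to agree on, it may seem that they have nothing to tell each other. In this paper, we determine how much communication can be worth to such a team. For any number of agents, any horizon and any local dynamics, it is worth at most $(e^{-\gamma}/2)J\approx0.2807J$, where $\gamma$ is Euler's constant. This constant is optimal, even when all actions cost the same. More precisely, we find the optimal upper bound on the centralized value as a function of the decentralized value. We also analyze the complexity of the uniform-cost class, which was previously classified as polynomial. Without communication it is NP-complete for two agents, but it has a fully polynomial additive approximation scheme for any number of agents. With communication, such approximation becomes NP-hard for two agents who pay for their messages, and PSPACE-hard for many agents.

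## 1. Introduction

Decentralized Markov decision processes (Dec-MDPs) describe teams whose members share an objective but act on different information. Optimal planning in this framework is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), and much work has gone into finding structure that makes it easier. With independent transitions and observations, the problem is NP-complete (Goldman & Zilberstein, 2004). It can then be solved by the coverage set algorithm (Becker, Zilberstein, Lesser, & Goldman, 2004) or by bilinear programming (Petrik & Zilberstein, 2009).

We are interested in the class at the bottom of Goldman and Zilberstein's taxonomy, in which independent agents have a single global goal state. For example, several rovers must all be back at their lander at launch time. Each rover meets its own obstacles and chooses between routes that are fast and routes that are safe. How much would the team gain if the rovers had radios?

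The gain can be positive, because the price that one rover should pay for safety depends on the prospects of the others. For two agents, a short argument bounds it by $J/4$. For $n$ agents, the same argument gives $\max_p(p-p^n)J$, which tends to the trivial bound $J$. We show that the true worst case over all team sizes is

$$\kappa J,\qquad\text{where }\kappa=e^{-\gamma}/2=0.2807\ldots$$

The extremal teams are governed by the Dickman distribution.

Earlier studies of communication in these models mostly compute or approximate a good communication policy for a given instance (Pynadath & Tambe, 2002; Goldman & Zilberstein, 2008). Karabag, Neary, and Topcu (2022) let agents simulate their teammates when messages are lost, and they bound the resulting loss by an information-theoretic quantity that depends on the joint policy. The closest question to ours was studied by Jonáš, Kučera, Kůr, Mačák, and Řehák (2026), whose agents minimize the time until *some* agent reaches a target. For that objective, they prove NP-hardness without coordination, PSPACE-hardness with it, and an unbounded ratio between the two optimal costs. In our problem *all* agents must arrive, and the corresponding ratio is below $1.391$.

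Our first step adapts the Whittle integral for bandit superprocesses (Whittle, 1980; Brown & Smith, 2013), in the surrogate-cost form of Chawla, Christou, Harlev, and Scully (2024). It reduces the question to one about independent random variables, in the spirit of prophet inequalities (Hill & Kertz, 1992). The main new ingredient is the sharp inequality that answers this question (Lemma 5).

We also revisit the complexity of the class. Goldman and Zilberstein (2004, Lemma 5) state that it is P-complete when costs are uniform, arguing that each agent can minimize its own cost to the goal. However, arriving early on average and arriving by the deadline are different objectives, and the right compromise depends on the other agents. We show that the statement fails unless P = NP.

Section 2 presents the model. Section 3 proves the bound on the value of communication and its optimality. Section 4 gives the complexity and an approximation scheme when no information is shared, and Section 5 shows how communication changes the complexity.

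## 2. The Single-goal Dec-MDP Model

**Definition 1 (Single-goal Dec-MDP)** *A single-goal Dec-MDP consists of a horizon $T$, a goal reward $J>0$, and a tuple $\langle S_i,A_i,P_i,R_i\rangle$ for each agent $i=1,\ldots,n$, where:*

- *$S_i$ is a finite set of local states, with an initial state $s_i^0$ and a goal $g_i$. Agent $i$ observes its local state.*
- *$A_i$ is a finite set of actions, whose availability may depend on the local state.*
- *$P_i(s'|s,a)$ is the local transition function. Given their states and actions, the agents move independently.*
- *$R_i(s,a)$ is a real local reward.*

*The value of a joint policy is*

$$E\Big[\sum_{i}\sum_{t<T}R_i(s_i^t,a_i^t)\Big]+J\cdot\Pr(s_i^T=g_i\text{ for all }i).$$

**Definition 2 (Uniform Cost)** *The process has uniform cost if every action has reward $-1$, except for an action NOP that is available only at $g_i$, is free, and keeps the agent there.*

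The uniform-cost processes form the class in Goldman and Zilberstein's Lemma 5. State-dependent availability is only a convenience in our constructions, since a missing action can duplicate the transitions of an available one. In complexity statements, the input lists the local processes, numbers are rational, and $T$ is written in unary.

### 2.1 Information Sharing

A joint policy is *silent* if each agent's actions depend only on its own history. It is *centralized* if they may depend on all the histories. We write $V_{\rm sil}$ and $V_{\rm cen}$ for the corresponding optimal values.

Between these extremes lies joint exchange of messages. After each step, any agent may trigger an exchange in which all current local states are revealed and the team pays $C\ge0$. We write $V_C$ for the optimal value. Then

$$V_{\rm sil}\le V_C\le V_0=V_{\rm cen}.$$

No language or protocol with nonnegative costs achieves more than $V_{\rm cen}$. In all these settings deterministic policies suffice, because a randomized policy is a mixture of deterministic ones.

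**Definition 3 (Value of Communication)** *The value of communication is $V_{\rm cen}-V_{\rm sil}$. Let $B$ be the sum of the agents' optimal expected local rewards when the goal reward is ignored. The normalized values are*

$$\sigma=(V_{\rm sil}-B)/J,\qquad\tau=(V_{\rm cen}-B)/J.$$

Notice that $0\le\sigma\le\tau\le1$.

### 2.2 Trading Speed for Safety

All our uniform-cost examples use the following kind of action. Write $T=L+H$ with $L,H\ge1$.

**Definition 4 (Exit)** *For $0\le q\le p\le1$, the action $\mathrm{exit}(p,q)$ moves the agent to its goal with probability $q$. With probability $p-q$, it moves the agent into a corridor that reaches the goal after exactly $H$ further steps. Otherwise, it moves the agent to an absorbing dead end.*

Suppose that the $L$-th action of each agent is an exit, and that no agent can reach its goal earlier. An agent that takes $\mathrm{exit}(p,q)$ arrives in time with probability $p$ and has expected cost $T-qH$. Thus, if $(p_i,q_i)$ denotes the possibly random exit taken by agent $i$, the value before communication costs is

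$$-nT+E\Big[J\prod_ip_i+H\sum_iq_i\Big].\tag{1}$$

## 3. The Value of Communication: A Sharp Bound

The upper bounds in this section hold for arbitrary local rewards. We start with two agents, using private simulation as in Karabag et al. (2022).

**Lemma 1** *For two agents, $V_{\rm cen}-V_{\rm sil}\le J/4$.*

**Proof.** Let $p$ and $p'$ be the agents' probabilities of arrival under an optimal centralized policy. Both arrive with probability at most $\min(p,p')$. Now let each agent follow this policy with a privately simulated teammate. The expected local rewards do not change, and both agents arrive with probability $pp'$. Finally, $\min(p,p')-pp'\le1/4$. □

Larger teams require a different argument. In the proofs of Sections 3.1 and 3.2, we scale the rewards so that $J=1$.

### 3.1 Replacing Agents by Random Costs

Let $x=(s,t)$ be a local state and a time, and let $\lambda\in[0,1]$. Denote by $W_i(x,\lambda)$ the optimal value from $x$ of agent $i$ alone, when it receives a bonus $\lambda$ for being at $g_i$ at time $T$. This is a maximum of finitely many affine functions of $\lambda$, with slopes in $[0,1]$.

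**Definition 5 (Surrogate Cost)** *The surrogate cost $X_i(x)$ is the random variable on $[0,1]$ such that, for $0\le\lambda<1$, $\Pr(X_i(x)\le\lambda)$ is the right derivative of $W_i(x,\cdot)$ at $\lambda$. Surrogate costs of different agents are independent. We write $X_i=X_i(s_i^0,0)$.*

Integrating the derivative gives

$$W_i(x,\lambda)=W_i(x,0)+E(\lambda-X_i(x))^+,\qquad0\le\lambda\le1.\tag{2}$$

**Lemma 2** *The centralized value satisfies $\tau\le E(1-\sum_iX_i)^+$.*

**Proof.** For pairs $x_i=(s_i,t_i)$, whose times need not agree, define

$$\Phi(x_1,\ldots,x_n)=\sum_iW_i(x_i,0)+E\Big(1-\sum_iX_i(x_i)\Big)^+.$$

Fix $i$ and let $\Lambda=(1-\sum_{j\ne i}X_j(x_j))^+$. This variable lies in $[0,1]$, and its distribution does not depend on $x_i$. By Equation 2,

$$\Phi=\sum_{j\ne i}W_j(x_j,0)+E\,W_i(x_i,\Lambda).$$

For $t_i<T$, every available action $a_i$ and every $\lambda$, Bellman's inequality gives

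$$W_i((s_i,t_i),\lambda)\ge R_i(s_i,a_i)+\sum_{s'}P_i(s'|s_i,a_i)\,W_i((s',t_i+1),\lambda).$$

Averaging over $\lambda=\Lambda$ shows that $\Phi$ is at least $R_i(s_i,a_i)$ plus the expected value of $\Phi$ after agent $i$ alone has moved.

Given a joint action, we apply this to the agents one after another. Since their transitions are independent, $\Phi$ is at least the total immediate reward plus the expected value of $\Phi$ at the next global state.

At time $T$, the surrogate cost is $0$ at the goal and $1$ elsewhere, so $\Phi$ equals the terminal reward. By backward induction, $V_{\rm cen}$ is at most the initial value of $\Phi$, which is $B+E(1-\sum_iX_i)^+$. □

The same variables bound the silent value from below. Let $Q_i:(0,1]\to[0,1]$ be the quantile function of $X_i$, and let $c_i(p)=\int_0^pQ_i(u)\,du$. Since $Q_i$ is nondecreasing,

$$E(\lambda-X_i)^+=\int_0^1(\lambda-Q_i(u))^+du=\max_{0\le p\le1}\{\lambda p-c_i(p)\}.\tag{3}$$

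**Lemma 3** *For all $p_1,\ldots,p_n\in[0,1]$,*

$$\prod_ip_i-\sum_ic_i(p_i)\le\sigma.\tag{4}$$

**Proof.** We choose local policies in the order $i=1,\ldots,n$, and denote their arrival probabilities by $p_i'$. Agent $i$ takes an optimal policy for the bonus

$$\lambda_i=p_1'\cdots p_{i-1}'\,p_{i+1}\cdots p_n.$$

Write its expected local reward as $W_i((s_i^0,0),0)-d_i$. Equations 2 and 3 give

$$\lambda_ip_i'-d_i=E(\lambda_i-X_i)^+\ge\lambda_ip_i-c_i(p_i).$$

Since $\lambda_ip_i'=\lambda_{i+1}p_{i+1}$, the sum of these inequalities telescopes to

$$\prod_ip_i'-\sum_id_i\ge\prod_ip_i-\sum_ic_i(p_i).$$

The left side is the normalized value of a silent policy. □

In terms of the rovers, we may now imagine that each one learns at the outset the price $X_i$ of getting home. With radios, the team goes home when the total price is below the reward. Without them, each rover decides from its own price.

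### 3.2 An Inequality for Independent Costs

For a measure $\nu$ on $(0,1]$ with $\int x\,d\nu<\infty$, let $Z_\nu$ be the sum of the points of a Poisson process with intensity $\nu$. We also define

$$\psi_\nu(\mu)=\int\min(x,\mu)\,d\nu(x),\qquad0\le\mu\le1.$$

This function is continuous and concave, and $\psi_\nu(0)=0$.

**Definition 6 (Dickman Curve)** *For $0\le\sigma\le1$, let $\nu_\sigma$ be the measure $dx/x$ on $(\sigma,1]$, and put*

$$D_\sigma=Z_{\nu_\sigma},\qquad\Gamma(\sigma)=E(1-D_\sigma)^+.$$

The variable $D_0$ has the Dickman distribution, whose density equals $e^{-\gamma}$ on $(0,1]$ (Arratia, Barbour, & Tavaré, 2003, Chapter 4). Hence $\Gamma(0)=e^{-\gamma}/2=\kappa$. For $\sigma\ge1/2$, only outcomes with at most one point contribute, and $\Gamma(\sigma)=\sigma^2-\sigma\ln\sigma$.

The next lemma is a comparison of a standard kind (see, e.g., Bergenthum & Rüschendorf, 2007). We prove the version that we need.

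**Lemma 4** *If $\psi_\nu\ge\psi_{\nu'}$ on $[0,1]$, then $E(1-Z_\nu)^+\le E(1-Z_{\nu'})^+$.*

**Proof.** Let $f(z)=(1-z)^+$, and let $Z^t$ be the Poisson sum with intensity $t\nu+(1-t)\nu'$. For a finite measure $\rho$ of total mass $|\rho|$,

$$Ef(Z_\rho)=e^{-|\rho|}\sum_{k\ge0}\frac1{k!}\int f(x_1+\cdots+x_k)\,d\rho^{\otimes k}.$$

If $\nu$ and $\nu'$ are finite, termwise differentiation therefore gives

$$\frac d{dt}Ef(Z^t)=\int E[f(Z^t+x)-f(Z^t)]\,d(\nu-\nu')(x).$$

Since $f(z+x)-f(z)=-\min(x,f(z))$, we obtain

$$Ef(Z_\nu)-Ef(Z_{\nu'})=-\int_0^1E\big[(\psi_\nu-\psi_{\nu'})(f(Z^t))\big]\,dt.\tag{5}$$

For general measures, delete all points below $\delta$ and let $\delta\to0$. The Poisson sums converge in $L^1$, and the functions $\psi$ converge uniformly. By dominated convergence, Equation 5 remains valid. Its right side is nonpositive. □

**Lemma 5** *Let $X_1,\ldots,X_n$ be independent random variables on $[0,1]$ that satisfy Equation 4 for some $\sigma\in[0,1]$. Then $E(1-\sum_iX_i)^+\le\Gamma(\sigma)$.*

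**Proof.** We first replace each $X_i$ by a Poisson sum. Let $\Pi_1,\ldots,\Pi_n$ be independent Poisson processes on $(0,1]$ with intensity $du/u$, independent also of the $X_i$. Put

$$Y_i=\sum_{u\in\Pi_i}u\,Q_i(u).$$

For $0<p\le1$, the event that $\Pi_i$ has no point in $(p,1]$ has probability $p$. Conditional on this event, $Y_i$ has mean $\int_0^puQ_i(u)\,du/u=c_i(p)$. Hence, for $\lambda\in[0,1]$,

$$E(\lambda-Y_i)^+\ge p\,(\lambda-c_i(p))\ge\lambda p-c_i(p).$$

This also holds for $p=0$. By Equation 3, $E(\lambda-Y_i)^+\ge E(\lambda-X_i)^+$. For $\lambda<0$, both sides vanish. We can thus replace the variables one at a time, conditioning on the others, to obtain

$$E\Big(1-\sum_iX_i\Big)^+\le E\Big(1-\sum_iY_i\Big)^+.\tag{6}$$

The sum $\sum_iY_i$ is distributed as $Z_\nu$, where $\nu$ is the sum of the images of $du/u$ under the maps $u\mapsto uQ_i(u)$, with any mass at zero removed. Its first moment is $\sum_ic_i(1)\le n$.

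We now compare $\nu$ with $\nu_\sigma$. Fix $\mu\in(0,1]$ and let

$$p_i=\sup\{u\in(0,1]:uQ_i(u)\le\mu\}.$$

Then $p_i\ge\mu$, so $P=\prod_ip_i$ is positive. Because $uQ_i(u)$ is nondecreasing,

$$\psi_\nu(\mu)=\sum_i\int_0^1\min(uQ_i(u),\mu)\frac{du}u=\sum_ic_i(p_i)-\mu\ln P.$$

The function $P-\mu\ln P$ is smallest at $P=\mu$. Together with Equation 4, this gives

$$\psi_\nu(\mu)\ge P-\sigma-\mu\ln P\ge\mu-\sigma-\mu\ln\mu.$$

For $\mu\ge\sigma$, the last expression is exactly $\psi_{\nu_\sigma}(\mu)$. For $\mu<\sigma$, concavity gives

$$\psi_\nu(\mu)\ge\frac\mu\sigma\,\psi_\nu(\sigma)\ge-\mu\ln\sigma=\psi_{\nu_\sigma}(\mu).$$

Lemma 4 and Equation 6 complete the proof. □

**Lemma 6** *For $0\le\sigma\le1$, $\Gamma(\sigma)\le\sigma+\kappa(1-\sigma)$.*

**Proof.** Equality holds at $\sigma=0$, so let $\sigma>0$. Build all the variables $D_\sigma$ from one Poisson process. Then $E|D_\sigma-D_{\sigma'}|=|\sigma-\sigma'|$, so $\Gamma$ is continuous.

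The interval $(\sigma-h,\sigma]$ contains one point with probability $h/\sigma+O(h^2)$, and more than one with probability $O(h^2)$. The left derivative of $\Gamma$ is therefore

$$\Gamma'(\sigma)=\frac{\Gamma(\sigma)-E(1-\sigma-D_\sigma)^+}\sigma.$$

This expression is continuous, so $\Gamma$ is continuously differentiable on $(0,1]$.

The difference $D_0-D_\sigma$ is independent of $D_\sigma$ and has mean $\sigma$. By Jensen's inequality,

$$\kappa=E(1-D_0)^+\ge E(1-\sigma-D_\sigma)^+=\Gamma(\sigma)-\sigma\Gamma'(\sigma).$$

Thus $(\Gamma(\sigma)-\kappa)/\sigma$ has a nonnegative derivative. Its value at $\sigma=1$ is $1-\kappa$, so $\Gamma(\sigma)\le\kappa+(1-\kappa)\sigma$. □

**Theorem 1** *Every single-goal Dec-MDP satisfies $\tau\le\Gamma(\sigma)$. In particular,*

$$V_{\rm cen}-V_{\rm sil}\le\kappa(1-\sigma)J\le\frac{e^{-\gamma}}2\,J.$$

**Proof.** By Lemma 3, the surrogate costs satisfy the hypothesis of Lemma 5. Lemmas 2 and 5 give $\tau\le\Gamma(\sigma)$, and Lemma 6 gives the rest. □

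When all local rewards are costs, $J-V$ is the expected total cost of a mission in which failure is charged $J$. For this quantity the bound is multiplicative.

**Corollary 1** *If all local rewards are nonpositive, then $J-V_{\rm sil}\le(J-V_{\rm cen})/(1-\kappa)$, where $1/(1-\kappa)<1.391$.*

**Proof.** Since $B\le0$, we have $(1-\sigma)J\le J-V_{\rm sil}$. By Theorem 1, $(J-V_{\rm sil})-(J-V_{\rm cen})\le\kappa(J-V_{\rm sil})$. □

### 3.3 Teams that Approach the Bound

**Theorem 2** *For every $\sigma_0\in[0,1]$, there is a sequence of uniform-cost single-goal Dec-MDPs with $(\sigma,\tau)\to(\sigma_0,\Gamma(\sigma_0))$. Hence the supremum of $(V_{\rm cen}-V_{\rm sil})/J$ over this class is exactly $e^{-\gamma}/2$. Over its two-agent members, the supremum is exactly $1/4$.*

**Proof.** We first allow nonuniform costs. Take integers $0\le m<N$, let $J=N$, and label the agents $j=m+1,\ldots,N$. In the first step, agent $j$ becomes *blocked* with probability $1/j$. Let $I_j$ indicate this event. In the second step, an unblocked agent reaches its goal for free. A blocked agent either pays $j$ and reaches its goal, or gives up and pays nothing. Thus $B=0$.

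A deterministic silent policy is described by the set $G$ of agents that give up when blocked. Each other agent has expected cost $1$, so the normalized value is

$$\prod_{j\in G}\Big(1-\frac1j\Big)-\frac{N-m-|G|}N.$$

For a given $|G|$, the product is largest when $G$ consists of the largest labels. It then telescopes to $(N-|G|)/N$. Hence $\sigma=m/N$.

A centralized team either pays for all its blocked agents or for none, so

$$\tau=E(1-Z)^+,\qquad Z=\frac1N\sum_{j=m+1}^NjI_j.$$

Let $N\to\infty$ with $m/N\to\sigma_0$. For $\theta\ge0$,

$$Ee^{-\theta Z}=\prod_{j=m+1}^N\Big(1-\frac{1-e^{-\theta j/N}}j\Big)\longrightarrow\exp\Big(-\int_{\sigma_0}^1\frac{1-e^{-\theta x}}x\,dx\Big),$$

because each subtracted term is at most $\theta/N$ and their sum is a Riemann sum. The limit is the Laplace transform of $D_{\sigma_0}$. (For $m=0$, this is the classical Bernoulli approximation of the Dickman distribution.) Therefore $\tau\to\Gamma(\sigma_0)$. The choice $m=0$, $N=2$ gives two agents with $\sigma=0$ and $\tau=1/4$.

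To make the costs uniform, use exits with $L=2$ and $H\ge N$. An unblocked agent takes $\mathrm{exit}(1,0)$. A blocked agent chooses between $\mathrm{exit}(1,0)$, which corresponds to paying, and $\mathrm{exit}(j/H,j/H)$, which corresponds to giving up. By Equation 1, giving up saves exactly $j$, as before. It now leads to arrival with probability at most $N/H$ instead of $0$. The normalized value of every policy therefore changes by at most $N/H$. Letting $H/N\to\infty$ gives the lower bounds. Theorem 1 and Lemma 1 give the matching upper bounds. □

The nonuniform examples have $B=0$, so the constant in Corollary 1 is also optimal. In all these examples, a single exchange achieves the centralized value, less the cost of that exchange.

The assumption of a single goal is essential. Suppose that one rover is carried to a uniformly random one of $k$ meeting sites, and the other must then choose where to go. Communication is worth $(1-1/k)J$ to this team.

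## 4. Complexity and Algorithms with No Information Sharing

Theorem 1 says that a good silent policy exists. We now ask how hard it is to find one. From here on, all processes have uniform cost. *Deciding* a process means determining whether its optimal value is at least a given rational number.

If the other agents' silent policies are fixed, agent $i$ faces a single-agent MDP with bonus $J\prod_{j\ne i}p_j$, where $p_j$ is the arrival probability of agent $j$. Replacing the local policies by best responses, one at a time, turns any silent policy into a deterministic Markov policy of no smaller value. The problem thus decomposes once the right bonuses are known. The difficulty lies in finding them.

Low-rank quadratic programs over general polytopes are known to be NP-hard (Pardalos & Vavasis, 1991). Here the feasible sets must come from uniform-cost MDPs. We build them using the classical expansion of a square in iterates of the tent map, which Yarotsky (2017) used for neural networks.

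**Theorem 3** *Deciding a uniform-cost single-goal Dec-MDP without communication is NP-complete. It is NP-hard even for two identical agents and $J=1$.*

**Proof.** A deterministic Markov joint policy has polynomial size and can be evaluated agent by agent. Hence the problem is in NP.

For hardness, take a 3-CNF formula with $r\ge2$ variables, and write assignments as vectors $x\in\{-1,1\}^r$. Let $J=H=1$ and $L=r+3$. In the first step, each agent draws a uniformly random clause. In the second, it picks a literal of that clause and enters a *ladder* belonging to this clause and literal. The ladder has states $a_k,b_k$ for $0\le k\le r$, with the following transitions:

- The agent enters at $a_0$ or $b_0$ with equal probability.
- From $b_{k-1}$, it moves to $a_k$ or $b_k$ with equal probability.
- At $a_{k-1}$, it chooses $x_k=1$ and moves to $a_k$, or chooses $x_k=-1$ and moves to $b_k$. For the variable of the picked literal, only the satisfying sign is available.
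- On arrival at a level $1\le k<r$, it stops with probability $1/2$, independently of the past. At level $r$, it always stops.

A stopped agent waits, and its $L$-th action is an exit determined by where it stopped. Let $w_k$ be the probability of stopping at level $k$. Put $w=w_r=2^{1-r}$ and $d_k=4^{k-r}w^2/(8w_k)\le1/8$. The exits are

$$\mathrm{exit}(\tfrac12,\tfrac12)\text{ from }b_k,\qquad\mathrm{exit}(\tfrac12,\tfrac12-d_k)\text{ from }a_k\ (k<r),\qquad\mathrm{exit}(1,\tfrac14-d_r)\text{ from }a_r.$$

A deterministic Markov local policy amounts to choosing, for each clause, an assignment that satisfies that clause. Fix such an assignment $x$, and let $u_k$ be the probability of being at $a_k$, given that level $k$ is reached. Then

$$u_0=\tfrac12,\qquad u_k=\tfrac12(1+x_ku_{k-1}).$$

All the $u_k$ lie in $(0,1)$. Therefore $x_k$ is the sign of $2u_k-1$, and $u_{k-1}=|2u_k-1|$. It follows that $u=u_r$ determines $x$. Moreover, $u_k^2=u_k-\frac14+\frac14u_{k-1}^2$, and unrolling this identity gives

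$$u^2=\beta+\sum_{k=1}^r4^{k-r}u_k,\qquad\beta=\frac14\Big(4^{-r}-\sum_{k=1}^r4^{k-r}\Big).$$

Given the clause, the expected parameters of the agent's exit are consequently

$$\bar p=\frac12+\frac{wu}2,\qquad\bar q=\frac12-\frac{wu}4-\frac{w^2}8(u^2-\beta).$$

Let $v$ be the number that corresponds to $u$ for the second agent. By Equation 1 and independence, the joint value is

$$\Big(-2T+\frac54+\frac{w^2\beta}4\Big)-\frac{w^2}8\,E(u-v)^2,$$

where the expectation is over the two clauses.

We take the constant in parentheses as the threshold. It is attained exactly when $u=v$ for every pair of clauses, that is, when both agents use one and the same assignment for all clauses. This is possible if and only if the formula is satisfiable. All numbers in the construction have polynomially many bits. □

The theorem also affects Lemma 6 of Goldman and Zilberstein (2004), whose condition on changing goals is vacuous when there is only one goal. However, the reduction relies on exponentially small differences in value, and an approximate version of their single-goal result is true. Its proof uses the familiar method of discretizing a trade-off curve (Papadimitriou & Yannakakis, 2000).

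**Theorem 4** *For any number of agents and any $\varepsilon>0$, a deterministic silent policy of value at least $V_{\rm sil}-\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $\eta=\varepsilon/n$. The algorithm has three stages.

1. For each agent $i$ and each integer $0\le k\le\lceil T/\eta\rceil$, compute the largest arrival probability $p_i(k)$ of a randomized local policy with expected cost at most $k\eta$. This is a linear program in the state-action frequencies (Altman, 1999). Discard infeasible values of $k$.
2. For each total $K$, maximize $\prod_ip_i(k_i)$ subject to $\sum_ik_i=K$, by dynamic programming over the agents. Select the total that maximizes $J\prod_ip_i(k_i)-K\eta$.
3. Make the corresponding local policies deterministic by successive best responses.

The value of the output is at least the score selected in stage 2. Rounding the expected costs of an optimal silent policy up to multiples of $\eta$ gives a candidate with score at least $V_{\rm sil}-n\eta$. The tables have polynomial size, and each entry is a product of at most $n$ rationals of polynomial length. □

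**Corollary 2** *A silent policy of value at least $V_{\rm cen}-\kappa J-\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

## 5. The Effect of Communication on Complexity

Theorem 4 has no counterpart for communicating agents unless P = NP. The reason is that a single goal can be used to reward agreement among many alternatives.

Let $J=H$, $n\ge2$ and $K\ge1$. For $k\in\{0,\ldots,K\}$, we say that an agent *bids* $k$ if it takes

$$\mathrm{exit}\Big(p,\frac{1-p^n}n\Big)\quad\text{with}\quad p=1-\frac k{2nK}.$$

The *deficit* of a joint policy is $H-nT$ minus its value.

**Lemma 7** *If the $L$-th action of every agent is a bid, then the deficit is the expected communication cost plus $H\cdot E\Delta$, where $\Delta=0$ if all bids agree and $\Delta\ge1/(64nK^2)$ otherwise. For two agents bidding $k$ and $k'$, $\Delta=(k-k')^2/(32K^2)$.*

**Proof.** Equation 1 gives the deficit with $\Delta=\frac1n\sum_ip_i^n-\prod_ip_i$. For $n=2$, this is $(p_1-p_2)^2/2$.

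In general, $\Delta$ is the arithmetic mean of the numbers $p_i^n$ minus their geometric mean, so it vanishes when the bids agree. Replacing $p_i^n$ and $p_j^n$ by their geometric mean preserves the product and lowers the sum by $(p_i^{n/2}-p_j^{n/2})^2$. By the inequality of the means,

$$\Delta\ge(p_i^{n/2}-p_j^{n/2})^2/n.$$

On the range of the bids, $p^n\ge1/2$, so $p^{n/2}$ has derivative at least $n/4$. Distinct bids therefore give $|p_i^{n/2}-p_j^{n/2}|\ge1/(8K)$. □

### 5.1 Two Agents with Costly Communication

The next reduction uses the standard clause-versus-variable game. It must also account for the information that agents can convey by remaining silent.

**Theorem 5** *For two agents, with $C$ part of the input, it is NP-hard to approximate $V_C$ within additive error $1$.*

**Proof.** Take a 3-CNF formula with $m$ clauses and $r\ge2$ variables, and number its literals $1,\ldots,2r$. Put

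$$M=4mr,\qquad K=2rM,\qquad C=6mr,\qquad J=H=32K^2C,\qquad L=3.$$

By Lemma 7, bids $k$ and $k'$ contribute $C(k-k')^2$ to the deficit. The process starts as follows.

1. Agent 1 draws a uniformly random clause, and agent 2 draws a uniformly random variable.
2. Agent 1 picks a literal $\ell$ of its clause, and the resulting transition draws a uniform $b\in\{0,\ldots,M-1\}$. Agent 2 picks a value for its variable, which makes one literal $\ell'$ false.
3. Agent 1 must bid $\ell+2rb$. Agent 2 may bid any number that is not congruent to $\ell'$ modulo $2r$.

If the formula is satisfiable, the agents pick according to a satisfying assignment and exchange states after step 2. Agent 2 then matches agent 1's bid, and the deficit is $C$.

Suppose that the formula is unsatisfiable, and fix a deterministic joint policy. Call a clause-variable pair *bad* if it leads to an exchange before step 2, or to $\ell=\ell'$. Some pair is bad. Otherwise, agent 2's picks would define an assignment, and agent 1's picks would exhibit a true literal in every clause.

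Now condition on the pair drawn. This fixes everything before $b$ is drawn. The bid $k'$ that agent 2 makes if no exchange follows step 2 does not depend on $b$. Since $2r\ge4$, at most one value of $b$ has $|\ell+2rb-k'|\le1$. For every other value of $b$, there are two cases:

- No exchange follows step 2. Then the bids contribute at least $4C$.
- An exchange follows step 2 and costs $C$. If the pair is bad, an earlier exchange or a forced mismatch contributes at least another $C$.

A bad pair is drawn with probability at least $1/(mr)$, so the deficit is at least

$$C\Big(1-\frac1M\Big)\Big(1+\frac1{mr}\Big)\ge C+\frac C{2mr}=C+3.$$

An estimate with error at most $1$ distinguishes the two cases. The construction has polynomial size. □

### 5.2 Many Agents

With free communication and a fixed number of agents, dynamic programming on the global states takes polynomial time. We now let the number of agents grow.

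We use the following form of IP = PSPACE (Shamir, 1992). The variables $z_1,\ldots,z_r$ of a 3-CNF formula are set in order. Each is designated either to be set by a fair coin, or to be chosen by a player who sees the earlier values. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from formulas that every strategy satisfies with probability at most $1/2$. This follows from the public-coin protocol with perfect completeness, by applying the Cook–Levin reduction to the verifier's final test and letting the player choose the auxiliary variables last.

**Theorem 6** *When the number of agents is part of the input, deciding a uniform-cost single-goal Dec-MDP with free communication is PSPACE-complete. For every fixed $C\ge0$, approximating $V_C$ within additive error $1$ is PSPACE-hard.*

**Proof.** The centralized Bellman recursion can be evaluated depth first. Its depth is $T$, global states and joint actions have polynomial length, and all values have a common denominator of polynomial length. Hence $V_0$ can be computed in polynomial space.

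For hardness, take a formula as above with $m$ clauses, and number its literals $1,\ldots,2r$. Put

$$n=r+1,\qquad K=2r,\qquad L=r+3,\qquad J=H=128\,mnK^2\lceil CL+3\rceil.$$

Agent $i\le r$ sets $z_i$ in step $i$, by choice or by a coin as designated, and remembers it. In step $L$, it may bid any literal except the one that its value makes false. The last agent draws a uniformly random clause in step $r+1$, picks one of its literals in step $r+2$, and must bid that literal in step $L$. In the other steps before $L$, agents wait.

If the player can always satisfy the formula, the agents exchange states after each of the first $L-1$ steps and follow the player's strategy. The last agent picks a true literal, and everyone bids it. The deficit is at most $CL$.

In the other case, every joint policy induces a strategy for the player. The drawn clause is therefore false with probability at least $1/(2m)$. The picked literal is then false, and the agent that owns its variable cannot match the last agent's bid. By Lemma 7, the deficit is at least

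$$\frac H{128\,mnK^2}\ge CL+3.$$

This gap proves both hardness claims. □

Table 1 collects the complexity results.

| Agents | No communication | Exchanges at cost $C$ | Free communication |
|---|---|---|---|
| Two | NP-complete, approximable (Theorems 3, 4) | NP-hard to approximate (Theorem 5) | In P |
| Part of the input | NP-complete, approximable (Theorems 3, 4) | PSPACE-hard to approximate (Theorem 6) | PSPACE-complete, PSPACE-hard to approximate (Theorem 6) |

Table 1: Uniform-cost single-goal Dec-MDPs. "Approximable" refers to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Hardness of approximation refers to additive error $1$, the cost of one action.

## 6. Discussion

A single known goal settles where the agents should go, but not how much each of them should spend on arriving in time. We have shown that sharing information about this choice is worth at most $e^{-\gamma}/2$ of the goal reward, and that no smaller constant is valid. Two agents can already gain a quarter of the reward, so the worst case grows very little with the size of the team.

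From a practical perspective, the bound can be applied before any planning is done. A communication system that costs more than $0.281J$ to install cannot pay for itself, whatever the agents' dynamics. Planning for its use is also harder than planning without it: near-optimal silent policies can be found efficiently for teams of any size, whereas approximating the value of a communicating team is PSPACE-hard.

Two questions remain open. For a fixed number $n\ge3$ of agents, the optimal constant lies between $1/4$ and $e^{-\gamma}/2$, and we have not determined it. For $k$ global goals with equal rewards, it is at least $1-1/k$. Each agent's value is then a function of several bonuses, so the surrogate costs used here do not apply directly.
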